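# Global convergence of a shifted barrier primal-dual interior point method for convex quadratic programming without merit functions or centrality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior point method of Yabe and Yamashita applies Newton's method to the shifted barrier KKT conditions and limits each step only by a fraction of the distance to the boundary. We give a parameter rule that makes it globally convergent for convex quadratic programs, after adding a shift to the gradient equation if the Hessian is singular. For every fraction in $(0,1)$ and every interior starting point, feasible or not, the KKT residual tends to zero r-linearly whenever a solution exists. No rank, Slater or strict complementarity condition is needed. The result extends to objectives whose Hessians are uniformly comparable to a fixed matrix, which is used in their place. For a quadratic program without a solution, the method with the additional shift yields a certificate of this fact in the limit. For a quadratic program with a strictly complementary solution, a second rule gives global convergence with a residual rate that is quadratic up to a logarithmic factor.

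*AMS 2020 Mathematics Subject Classification.* 90C20, 90C25, 90C51.

*Key words and phrases.* Primal-dual interior point method, shifted barrier KKT conditions, fraction-to-the-boundary rule, global convergence.

## §1. Introduction

This paper deals with the linearly constrained convex problem

$$
\text{minimize } f(x),\ x\in\mathbf R^n,\quad \text{subject to } g(x)\equiv Ax+g_0=0,\quad h(x)\equiv Bx+h_0\ge0, \tag{1.1}
$$

where $A\in\mathbf R^{m\times n}$ and $B\in\mathbf R^{l\times n}$ are arbitrary and $l\ge1$. The main case is that of a convex quadratic $f$. Let $y,z$ be the multipliers and $s$ the slack vector. Put $v=(x,y,z)$, $w=(v,s)$, $S=\operatorname{diag}(s)$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^T$. The Karush-Kuhn-Tucker (KKT) conditions are

$$
r_0(w)\equiv\begin{pmatrix}F(w)\\ SZe\end{pmatrix}=0,\quad s,z\ge0,\qquad\text{where}\quad 
F(w)=\begin{pmatrix}\nabla f(x)-A^Ty-B^Tz\\ g(x)\\ h(x)-s\end{pmatrix}.
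$$

Since the constraints are linear, a KKT point exists exactly when (1.1) has a solution. We use the shifted barrier KKT conditions in the form

$$
F(w)+\mu Dv=0,\qquad SZe=\mu e,\qquad D=\operatorname{diag}(\delta I,\sigma I,\rho I). \tag{1.2}
$$

For $\delta=0$ these are the conditions of Forsgren and Gill [4] and Yamashita and Yabe [17], with penalty parameters $\sigma\mu$ and $\rho\mu$.

Yabe and Yamashita [16] studied the simplest algorithm based on these conditions, for general nonlinear programs. It takes the Newton step, shortened if necessary to a fraction $\gamma$ of the distance to the boundary, and it ignores the central path. They were motivated by the fact that the shifts keep the Newton matrix nonsingular when the constraints are rank deficient. Their convergence theorems are nevertheless local, and they assume regularity, strict complementarity and second order sufficiency. We ask whether the shifts can make this algorithm converge from everywhere without those assumptions.

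A fixed fraction close to one has long been used in implementations [10], but global convergence proofs impose further restrictions on the step. Merit functions are used in [4, 17]. Centrality conditions are used by El-Bakry, Tapia, Tsuchiya and Zhang [3] and in the infeasible methods of Kojima, Megiddo and Mizuno [9], Zhang [19] and Wright [15]. They are also used in the regularized methods for quadratic programs of Friedlander and Orban [6] and Pougkakiotis and Gondzio [13]. Regularization proportional to $\mu$, as in (1.2), appears in [13], and regularized central paths were studied by Zhao and Li [21].

Two results without centrality conditions are closest to our question. Kojima, Megiddo and Mizuno [8] treat feasible iterates of linear programs, with rules that reduce the fraction when the step to the boundary is short. Permenter [12] treats quadratic programs by a different Newton direction, computed in logarithmic variables and damped according to its squared norm. We know of no published global convergence proof for convex quadratic programs in which the fixed fraction is the only restriction.

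Quadratic programs present a specific obstacle. Along a feasible Newton direction for a linear program, the complementarity gap changes linearly. For a quadratic program, one step from a badly centered point can increase the gap greatly, and reducing it again can damage the centrality further. In Section 4 we give an example in which the customary choice of $\mu$, a multiple of the gap, sends the unshifted iterates to infinity.

We use instead the rule $\mu_{k+1}=(1-\kappa\alpha_k)\mu_k$, where $\alpha_k$ is the step size. This is the recursion that the gap obeys automatically in feasible methods for linear programs. For convex quadratic programs, with $0<\kappa<1/2$, $\sigma,\rho>0$, and $\delta>0$ if the Hessian is singular, we prove the following for every $\gamma\in(0,1)$ and every interior starting point.

1. If a solution exists, the KKT residual tends to zero r-linearly. The eventual rate has a bound that depends only on $l$, $\gamma$, $\kappa$ and the $D$-weighted norm of a KKT point (Theorem 1). This theorem also covers a class of nonquadratic objectives.
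2. If no solution exists and $\delta>0$, then $F(w_k)$ converges to the least possible residual, which gives a Farkas certificate (Theorem 2).
3. If a strictly complementary solution exists, a modified choice of $\mu$ and $\gamma$ makes the iterates converge, and the residual decreases quadratically up to a logarithmic factor. Regularity and second order sufficiency are not needed (Theorem 3).

Section 2 states the algorithm. Section 3 contains the estimates, including the main new argument, which applies monotonicity to linear combinations of many past steps. Sections 4, 5 and 6 prove the three theorems, and Section 7 discusses their limits.

A point $w$ is called interior if $s>0$ and $z>0$; it need not satisfy any equation. Products, quotients and square roots of vectors in $\mathbf R^l$ are taken componentwise, and $\|\cdot\|$ is the Euclidean norm.

## §2. Algorithm of the primal-dual interior point method

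The following conditions are assumed throughout.

**(B1)** The function $f$ is twice continuously differentiable, and there are a symmetric positive semidefinite matrix $G$ and $\eta\in[0,1)$ such that $(1-\eta)G\preceq\nabla^2f(x)\preceq(1+\eta)G$ for all $x$.

**(B2)** $\sigma>0$, $\rho>0$, $\delta\ge0$, and $G+\delta I$ is positive definite.

**(B3)** $0<\gamma<1$ and $0<\kappa<(1-\eta)^2/2$.

The case $\eta=0$ is that of an arbitrary convex quadratic function $f(x)=\frac12x^TGx+c^Tx$. Condition (B1) also holds for every strongly convex $C^2$ function with bounded Hessian, with $G$ a suitable multiple of $I$. Define

$$
M=\begin{pmatrix}G&-A^T&-B^T\\A&0&0\\B&0&0\end{pmatrix},\qquad Es=\begin{pmatrix}0\\0\\s\end{pmatrix},\qquad R_k=F(w_k)+\mu_kDv_k,\qquad u_k=s_kz_k .
$$

**Algorithm SIP.** Given an interior point $w_0$ and $\mu_0>0$, repeat the following for $k=0,1,\dots$

**(1)** Solve

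$$
(M+\mu_kD)\Delta v_k-E\Delta s_k=-R_k,\qquad s_k\Delta z_k+z_k\Delta s_k=\mu_ke-u_k. \tag{2.1}
$$

**(2)** Let $\alpha_k$ be the largest $\alpha\le1$ such that

$$
z_k+\alpha\Delta z_k\ge(1-\gamma)z_k,\qquad s_k+\alpha\Delta s_k\ge(1-\gamma)s_k. \tag{2.2}
$$

**(3)** Set $w_{k+1}=w_k+\alpha_k\Delta w_k$ and $\mu_{k+1}=\lambda_k\mu_k$, where $\lambda_k=1-\kappa\alpha_k$.

Eliminating $\Delta s_k$ from (2.1) leaves a matrix with positive definite symmetric part, so the algorithm is well defined. For $\delta=0$ it is exactly Algorithm IP of [16] with $G_k=G$, $\sigma_k=\sigma\mu_k$, $\rho_k=\rho\mu_k$ and $\gamma_k=\gamma$.

## §3. Basic properties

Let $W_k=\operatorname{diag}(G,0,0)+\mu_kD$, the symmetric part of $M+\mu_kD$, and put

$$
\|v\|_k=(v^TW_kv)^{1/2},\qquad \|p\|_k^*=(p^TW_k^{-1}p)^{1/2},\qquad \|v\|_D=(v^TDv)^{1/2}.
$$

Then

$$
\sqrt{\mu_k}\,\|v\|_D\le\|v\|_k,\qquad \sqrt{\mu_k}\,\|Dv\|_k^*\le\|v\|_D,\qquad \lambda_kW_k\preceq W_{k+1}\preceq W_k. \tag{3.1}
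$$

By (B1), any two points $w,w'$ satisfy

$$
(v-v')^T(F(w)-F(w'))\ge(1-\eta)(x-x')^TG(x-x')-(z-z')^T(s-s'). \tag{3.2}
$$

From (2.1) we obtain

$$
R_{k+1}=(1-\alpha_k)R_k+\zeta_k-\kappa\alpha_k\mu_kDv_{k+1},\qquad \|\zeta_k\|_k^*\le\eta\alpha_k\|\Delta v_k\|_k, \tag{3.3}
$$

where $\zeta_k=(\nabla f(x_{k+1})-\nabla f(x_k)-\alpha_kG\Delta x_k,0,0)$. The bound on $\zeta_k$ follows by integrating $-\eta G\preceq\nabla^2f-G\preceq\eta G$ along the step.

We measure an iterate by the nonnegative numbers

$$
\varphi_k^2=\sum_i\frac{(u_k)_i}{\mu_k},\qquad \psi_k^2=\sum_i\frac{\mu_k}{(u_k)_i},\qquad \xi_k=\frac{\|R_k\|_k^*}{\sqrt{\mu_k}},\qquad 
\Phi_k=\varphi_k^2+\psi_k^2+\xi_k^2+\|v_k\|_D^2 .
$$

Note that $\Phi_k\ge2$. The relative changes $a_k=\alpha_k\Delta z_k/z_k$ and $b_k=\alpha_k\Delta s_k/s_k$ satisfy

$$
a_k,b_k\ge-\gamma e,\qquad u_k(a_k+b_k)=\alpha_k(\mu_ke-u_k),\qquad u_{k+1}=u_k(e+a_k)(e+b_k). \tag{3.4}
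$$

If $\alpha_k<1$, some component of $a_k$ or $b_k$ equals $-\gamma$. We call its index a blocking index.

**Lemma 1.** *For every $k$,*

$$
u_{k+1}\ge(1-\gamma)^2u_k,\qquad u_{k+1}\ge(1-\gamma)\alpha_k\mu_ke, \tag{3.5}
$$

$$
\lambda_k\varphi_{k+1}\le(1-\tfrac12\alpha_k)\varphi_k+\tfrac12\alpha_k\psi_k, \tag{3.6}
$$

$$
\|\Delta v_k\|_k\le\sqrt{\mu_k}\,\bigl(\xi_k+\tfrac12(\varphi_k+\psi_k)\bigr), \tag{3.7}
$$

$$
u_k^T(a_k^2+b_k^2)\le\alpha_k^2\mu_k\Phi_k,\qquad \alpha_k\ge\gamma/\Phi_k. \tag{3.8}
$$

*Proof.* We omit the subscript $k$. The first part of (3.5) is immediate from (3.4). Since $(a_i+\gamma)(b_i+\gamma)\ge0$,

$$
u_i(1+a_i)(1+b_i)\ge(1-\gamma)u_i(1+\gamma+a_i+b_i)=(1-\gamma)\bigl((1+\gamma-\alpha)u_i+\alpha\mu\bigr),
$$

which gives the second part. The arithmetic-geometric mean inequality gives

$$
\sqrt{u_i(1+a_i)(1+b_i)}\le(1-\tfrac12\alpha)\sqrt{u_i}+\tfrac12\alpha\mu/\sqrt{u_i}.
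$$

Taking Euclidean norms and using $\lambda\le\sqrt\lambda$, we get (3.6).

The first equation of (2.1) gives

$$
\Delta z^T\Delta s=\|\Delta v\|_k^2+R^T\Delta v\ge-\tfrac14\mu\xi^2.
$$

By (3.4),

$$
4\alpha^2\Delta z^T\Delta s=4u^T(ab)\le u^T(a+b)^2\le\alpha^2\mu(\varphi^2+\psi^2).
$$

Hence $\|\Delta v\|_k^2\le\sqrt\mu\,\xi\|\Delta v\|_k+\mu(\varphi^2+\psi^2)/4$, which implies (3.7). These relations also give

$$
u^T(a^2+b^2)=u^T(a+b)^2-2\alpha^2\Delta z^T\Delta s\le\alpha^2\mu\Phi .
$$

If $\alpha<1$, a blocking index $i$ satisfies $\gamma^2\mu/\Phi\le\gamma^2u_i\le\alpha^2\mu\Phi$. Thus $\alpha\ge\gamma/\Phi$, which also holds if $\alpha=1$. □

Fix a reference point $w'$ with $z',s'\ge0$ and $z'^Ts'=0$. It will later be a KKT point or the origin. The numbers

$$
\chi_k=2\|v'\|_D+\|F(w')\|_k^*/\sqrt{\mu_k}
$$

are nondecreasing in $k$. Put

$$
\kappa'=\frac{2\kappa}{1-\eta},\qquad \nu=\tfrac12\min\{\tfrac12-\kappa,\ 1-\eta-\kappa'\}.
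$$

By (B3), $0<\nu<1/4$. We record the short steps of the recent past by the sequence

$$
H_0=\Phi_0,\qquad H_{k+1}=\max\{(1-\nu\alpha_k)H_k,\ 1/\alpha_k\}. \tag{3.9}
$$

**Lemma 2.** *There is $C\ge1$, depending only on $l,\eta,\gamma,\kappa$, such that for all $k$*

$$
\varphi_k^2+\psi_k^2\le CH_k,\qquad \Phi_k\le C(H_k+\chi_k^2).
$$

*Moreover,*

$$
\|v_k\|_D\le\|v'\|_D+\frac{\|v_k-v'\|_k}{\sqrt{\mu_k}}\le\frac{\xi_k+\varphi_k+\chi_k}{1-\eta}. \tag{3.10}
$$

*Proof.* Substitute $F(w_k)=R_k-\mu_kDv_k$ in (3.2) and use $(z_k-z')^T(s_k-s')\le\mu_k\varphi_k^2$. This gives

$$
(1-\eta)\|v_k-v'\|_k^2\le\mu_k\varphi_k^2+(v_k-v')^T\bigl(R_k-F(w')-\mu_kDv'\bigr).
$$

By (3.1), the last term is at most $\sqrt{\mu_k}(\xi_k+\chi_k-\|v'\|_D)\|v_k-v'\|_k$. Solving the quadratic inequality yields (3.10).

We use the following fact twice. Let $p\ge0$ and $p+2\nu\le1$. Suppose that nonnegative sequences satisfy $t_0\le Y_0$, $Y_{k+1}\ge(1-\nu\alpha_k)Y_k$ and

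$$
(1-p\alpha_k)t_{k+1}\le\bigl(1-(p+2\nu)\alpha_k\bigr)t_k+C'\alpha_kY_{k+1}. \tag{3.11}
$$

Then $t_k\le\max\{1,C'/\nu\}Y_k$ for all $k$. This follows by induction from

$$
1-(p+2\nu)\alpha_k\le\bigl(1-(p+\nu)\alpha_k\bigr)(1-\nu\alpha_k).
$$

By (3.5) and (3.9), $\psi_k^2\le lH_k/(1-\gamma)$ and $H_k\le2H_{k+1}$. Thus (3.6) implies (3.11) with $t_k=\varphi_k$, $p=\kappa$ and $Y_k=\sqrt{H_k}$. This proves the first bound.

Next, (3.1), (3.3) and (3.7) give

$$
\lambda_k\xi_{k+1}\le\bigl(1-(1-\eta)\alpha_k\bigr)\xi_k+\tfrac12\eta\alpha_k(\varphi_k+\psi_k)+\kappa\alpha_k\|v_{k+1}\|_D .
$$

Inserting (3.10), we obtain

$$
(1-\kappa'\alpha_k)\xi_{k+1}\le\bigl(1-(1-\eta)\alpha_k\bigr)\xi_k+\alpha_k(\varphi_k+\psi_k+\varphi_{k+1}+\chi_{k+1}).
$$

This implies (3.11) with $t_k=\xi_k$, $p=\kappa'$ and $Y_k=\sqrt{H_k}+\chi_k$. The resulting bound on $\xi_k$, together with (3.10), proves the bound on $\Phi_k$. □

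Lemmas 1 and 2 give $1/\alpha_k\le(C/\gamma)(H_k+\chi_k^2)$, which still allows the shortest step to shrink by a constant factor again and again. To exclude this, we will magnify the iterations that precede a very short step. The limit is an iteration with an infinite past, and the next lemma shows that no such iteration exists.

**Lemma 3.** *Let $q\ge1$. There are no positive vectors $z_j,s_j\in\mathbf R^q$ $(j=0,-1,-2,\dots)$ and numbers $\tau_j\ge1$ $(j<0)$ with both of the following properties.*

(a) *$s_j(z_{j+1}-z_j)+z_j(s_{j+1}-s_j)=\tau_je$ for all $j<0$.*

(b) *For every finitely supported real sequence $(\omega_j)_{j<0}$ with $\sum\omega_j\tau_j=0$,*

$$
\Bigl(\sum\omega_j(z_{j+1}-z_j)\Bigr)^T\Bigl(\sum\omega_j(s_{j+1}-s_j)\Bigr)\ge0 .
$$

*Proof.* Suppose that they exist. Put $t_0=0$ and $t_j=\tau_j+\dots+\tau_{-1}$, so that $t_j\to\infty$ as $j\to-\infty$. Let $V$ be the linear span of the vectors $(z_{j+1}-z_j,\ s_{j+1}-s_j,\ -\tau_j)$. All the points $(z_j,s_j,t_j)$ lie in the polyhedron

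$$
\{p\in(z_0,s_0,0)+V\mid p\ge0\}.
$$

A pointed polyhedron is the sum of the convex hull of its vertices and its recession cone [14, Chapter 8]. Here the vertices are nonnegative and the cone is $\{p\in V\mid p\ge0\}$. Let $\bar t$ be the largest last coordinate of a vertex, and put $\theta_j=t_j-\bar t$. Fix $j_0$ with $\theta_{j_0}>0$, and let $j<j_0$. The recession part of $(z_j,s_j,t_j)$ has last coordinate at least $\theta_j$. Scaling it down if necessary, we obtain

$$
(\tilde z,\tilde s,\theta_j)\in V,\qquad 0\le\tilde z\le z_j,\qquad 0\le\tilde s\le s_j .
$$

Write $\dot z=z_{j+1}-z_j$, $\dot s=s_{j+1}-s_j$ and $d_j=\tau_j/\theta_j$. Then $1-d_j=\theta_{j+1}/\theta_j\in(0,1)$. The vector $(\dot z+d_j\tilde z,\ \dot s+d_j\tilde s,\ 0)$ belongs to $V$, so (b) gives

$$
\dot z^T\dot s\ge-d_j\,e^T(\tilde z\dot s+\tilde s\dot z+d_j\tilde z\tilde s).
$$

We claim that

$$
\tilde z\dot s+\tilde s\dot z+d_j\tilde z\tilde s\le z_js_j+\tau_je .
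$$

Each component on the left is affine in $\tilde z_i$ and in $\tilde s_i$ separately, so it suffices to check the four corners of their range. By (a), the values there are the $i$th components of

$$
0,\qquad \tau_je-s_j\dot z,\qquad \tau_je-z_j\dot s,\qquad \tau_je+d_jz_js_j.
$$

The claim follows from $\dot z>-z_j$, $\dot s>-s_j$ and $d_j<1$.

Using (a) again, we get

$$
z_{j+1}^Ts_{j+1}=z_j^Ts_j+q\tau_j+\dot z^T\dot s\ge(1-d_j)(z_j^Ts_j+q\tau_j).
$$

Division by $\theta_{j+1}=(1-d_j)\theta_j$ yields

$$
\frac{z_{j+1}^Ts_{j+1}}{\theta_{j+1}}\ge\frac{z_j^Ts_j}{\theta_j}+qd_j .
$$

The quotients are positive, so $\sum_{j<j_0}d_j<\infty$ and therefore $\prod_{j<j_0}(1-d_j)>0$. But the partial products are $\theta_{j_0}/\theta_j$, which tend to zero. This is a contradiction. □

**Lemma 4.** *For every $K>0$ there is an integer $N\ge2$, depending only on $K,l,\eta,\gamma,\kappa$, such that*

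$$
k\ge N\ \text{ and }\ H_{k+1}=1/\alpha_k\quad\text{imply}\quad H_{k+1}\le\max\{N,\ \chi_k^2/K\}.
$$

*Proof.* Suppose not. Then for every $N\ge2$ there are a problem, a run, a reference point and an index $k\ge N$ that violate the assertion. Everything except $K,l,\eta,\gamma,\kappa$ may depend on $N$. Renumber the iterations so that this index becomes $0$ and the earlier ones are negative. With $\varepsilon=\alpha_0$, we have

$$
\varepsilon<1/N,\qquad H_1=1/\varepsilon,\qquad \chi_0^2<K/\varepsilon .
$$

Below, $j\le0$ is fixed and $N\to\infty$. Constants in $O(\cdot)$ may depend on $j$ but not on $N$.

*Step 1: the preceding steps have comparable sizes.* Since $H_0\le2/\varepsilon$, Lemma 2 gives $\Phi_0=O(1/\varepsilon)$. By (3.8), a blocking index $i_0$ of iteration $0$ satisfies $(u_0)_{i_0}=O(\varepsilon\mu_0)$. For $j<0$, the two parts of (3.5) now give

$$
(1-\gamma)\alpha_j\mu_0\le(u_{j+1})_{i_0}=O(\varepsilon\mu_0).
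$$

Thus $\alpha_j=O(\varepsilon)$. It follows that $\mu_j/\mu_0=1+O(\varepsilon)$ and, by (3.9), that $H_j\le(1+O(\varepsilon))/\varepsilon$. Hence

$$
\Phi_j=O(1/\varepsilon),\qquad \alpha_j\ge1/H_{j+1}\ge(1-O(\varepsilon))\varepsilon . \tag{3.12}
$$

*Step 2: passage to the limit.* Define

$$
\hat u_j=\frac{u_j}{\varepsilon\mu_0},\qquad \hat z_j=\frac{z_j}{z_0}\sqrt{\hat u_0},\qquad \hat s_j=\frac{s_j}{s_0}\sqrt{\hat u_0},
$$

so that $\hat z_j\hat s_j=\hat u_j$. By (3.8) and (3.12),

$$
1/\hat u_j=O(1),\qquad \varepsilon^2\hat u_j=O(1),\qquad \hat u_j^T(a_j^2+b_j^2)=O(1). \tag{3.13}
$$

In particular, $a_j$ and $b_j$ are bounded. Choose a diagonal subsequence along which $i_0$ is constant and, for every $j$, the vectors $a_j,b_j$ converge, $\alpha_j/\varepsilon\to\tau_j\in[1,\infty)$, and each $(\hat u_j)_i$ has a limit in $(0,\infty]$.

By (3.4), the set $I$ of indices for which this limit is finite does not depend on $j$. It contains $i_0$. The components of $\hat z_j,\hat s_j$ in $I$ have finite positive limits. These limits satisfy (a) of Lemma 3, because

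$$
\hat s_j(\hat z_{j+1}-\hat z_j)+\hat z_j(\hat s_{j+1}-\hat s_j)=\hat u_j(a_j+b_j)=\frac{\alpha_j\mu_j}{\varepsilon\mu_0}e-\alpha_j\hat u_j. \tag{3.14}
$$

It remains to verify (b). Fix a finitely supported sequence $(\omega_j)_{j<0}$ with $\sum\omega_j\tau_j=0$, and put

$$
X=\sum\omega_j(\hat z_{j+1}-\hat z_j),\qquad Y=\sum\omega_j(\hat s_{j+1}-\hat s_j).
$$

*Step 3: $X^TY\ge-o(1)$.* Let $(\bar v,\bar s)=\sum\omega_j\alpha_j\Delta w_j$, so that $X^TY=\bar z^T\bar s/(\varepsilon\mu_0)$. By (2.1),

$$
E\bar s=(M+\mu_0D)\bar v+p,\qquad p=\sum\omega_j\alpha_j\bigl(R_j+(\mu_j-\mu_0)D\Delta v_j\bigr).
$$

Therefore

$$
\bar z^T\bar s=\|\bar v\|_0^2+p^T\bar v\ge-\tfrac14(\|p\|_0^*)^2.
$$

The norms with subscripts $j$ and $0$ differ by factors $1+O(\varepsilon)$. By (3.7) and (3.12), the numbers $\|R_j\|_0^*$, $\|\Delta v_j\|_0$ and $\sqrt{\mu_0}\|v_j\|_D$ are $O(\sqrt{\mu_0/\varepsilon})$. Hence (3.1) and (3.3) give

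$$
\|R_j-R_0\|_0^*+\|(\mu_j-\mu_0)D\Delta v_j\|_0^*=O(\sqrt{\varepsilon\mu_0}).
$$

Since $\sum\omega_j\alpha_j=o(\varepsilon)$, we conclude that

$$
\|p\|_0^*\le\Bigl|\sum\omega_j\alpha_j\Bigr|\,\|R_0\|_0^*+O(\varepsilon\sqrt{\varepsilon\mu_0})=o(\sqrt{\varepsilon\mu_0}).
$$

Thus $X^TY\ge-o(1)$.

*Step 4: the components outside $I$.* Fix $i\notin I$ and consider only the $i$th components. By (3.13), $a_j\sqrt{\hat u_j}$ and $b_j\sqrt{\hat u_j}$ are bounded, so $a_j,b_j\to0$. Consequently $\hat z_j/\hat s_j\to1$ and $\hat u_j/\hat u_0\to1$. From (3.14) and the boundedness of $\varepsilon\sqrt{\hat u_0}$, we get

$$
(\hat z_{j+1}-\hat z_j)+(\hat s_{j+1}-\hat s_j)=(a_j+b_j)\sqrt{\hat u_j}+o(1)=-\tau_j\,\varepsilon\sqrt{\hat u_0}+o(1).
$$

Summing with the weights $\omega_j$ gives $X_i+Y_i\to0$. Hence $X_iY_i\le(X_i+Y_i)^2/4=o(1)$.

Steps 3 and 4 show that $\lim\sum_{i\in I}X_iY_i\ge0$. The limits of the components in $I$ therefore satisfy (b) as well, contrary to Lemma 3. □

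## §4. Global and linear convergence

We now prove the main theorem.

**Theorem 1.** *Suppose that* (B1)–(B3) *hold and that* (1.1) *has a solution. Let $w^*$ be any KKT point. There is a constant $C_*$, depending only on $l,\eta,\gamma,\kappa$, such that Algorithm SIP, started from any interior point $w_0$ and any $\mu_0>0$, satisfies*

$$
\alpha_k\ge\frac1{C_*(1+\|v^*\|_D^2)}\qquad\text{for all }k\ge C_*\Phi_0. \tag{4.1}
$$

*In particular, $\mu_k\to0$ q-linearly. The sequence $\{w_k\}$ is bounded, the ratios $(s_k)_i(z_k)_i/\mu_k$ are bounded and bounded away from zero, and*

$$
\|r_0(w_k)\|=O(\sqrt{\mu_k}).
$$

*Hence every accumulation point is a KKT point. If $\eta=0$, then $\|r_0(w_k)\|=O(\mu_k)$.*

*Proof.* Take $w'=w^*$, so that $\chi_k=2\|v^*\|_D$ for all $k$, and put $\Gamma=1+4\|v^*\|_D^2$. Let $N$ be given by Lemma 4 with $K=1$. By (3.8), (3.9) and Lemma 2,

$$
H_{k+1}+\Gamma\le(1+C/\gamma)(H_k+\Gamma).
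$$

Thus $H_N\le C_1(\Phi_0+\Gamma)$, where $C_1=(1+C/\gamma)^N$.

Let $k\ge N$. If $H_{k+1}=1/\alpha_k$, Lemma 4 gives $H_{k+1}\le N\Gamma$. Otherwise $1/\alpha_k<H_{k+1}=(1-\nu\alpha_k)H_k$, so $\alpha_kH_k>1$ and $H_{k+1}\le H_k-\nu$. Therefore

$$
H_k\le\max\{C_1(\Phi_0+\Gamma)-\nu(k-N),\ N\Gamma\}\qquad(k\ge N).
$$

For $k\ge N+C_1\Phi_0/\nu$, the right side is at most $\max\{C_1,N\}\Gamma$. Since $\alpha_k\ge1/H_{k+1}$ and $\Phi_0\ge2$, this proves (4.1).

By Lemma 2, $\{\Phi_k\}$ is bounded. This gives the assertion on the ratios. It also gives $\|R_k\|=O(\sqrt{\mu_k})$, because $W_k\preceq W_0$. Since $W_k\succeq(\mu_k/\mu_0)W_0$, (3.10) shows that $\{v_k\}$ is bounded. Hence

$$
F(w_k)=R_k-\mu_kDv_k=O(\sqrt{\mu_k}).
$$

The third block of $F(w_k)$ shows that $\{s_k\}$ is bounded, and $u_k=O(\mu_k)$ completes the estimate of $r_0(w_k)$.

If $\eta=0$, then $\zeta_k=0$, and (3.3) gives

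$$
(1-\kappa\alpha_k)\frac{\|R_{k+1}\|}{\mu_{k+1}}\le(1-\alpha_k)\frac{\|R_k\|}{\mu_k}+\kappa\alpha_k\|Dv_{k+1}\| .
$$

As $\kappa<1/2$, we obtain $\|R_{k+1}\|/\mu_{k+1}\le\max\{\|R_k\|/\mu_k,\|Dv_{k+1}\|\}$. Thus $R_k$ and $r_0(w_k)$ are $O(\mu_k)$. □

The shifts enter through the norm $\|\cdot\|_k^*$, which lets us control infeasibility together with the complementarity gap. They can be dropped if $\eta=0$, $F(w_0)=0$ and (2.1) is nonsingular for $D=0$. In that case $R_k=0$ for all $k$, and the proofs apply with $\xi_k=\chi_k=0$ and with $p=0$ in Step 3 of Lemma 4. They give (4.1) and $\|r_0(w_k)\|=O(\mu_k)$. Even in this favorable case, the rule for $\mu_k$ cannot be replaced by the customary one, $\mu_k=\beta s_k^Tz_k/l$ with an arbitrary $\beta\in(0,1)$.

**Example.** Let $p=(18,73,1)$, $q=(1,14,18)$ and $\vartheta=1004/1003$. Let $P$ be the cyclic shift, $(Pp)_i=p_{i+1}$. Then $pq=(18,1022,18)$ and $(Pp)q+p(Pq)=(325,1328,325)$, so

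$$
\vartheta\bigl((Pp)q+p(Pq)\bigr)-pq=(325\vartheta-18)e. \tag{4.2}
$$

In $\mathbf R^6$, put $z_k=\vartheta^k(P^kp,P^kq)$ and $x_k=s_k=\vartheta^k(P^kq,P^kp)$. Let $U$ and $V$ have the columns $\vartheta^{-k}z_k$ and $\vartheta^{-k}s_k$, respectively, for $k=0,1,2$. The matrix $U^TV$ has diagonal entries $2116$ and off-diagonal entries $1978$, so it is positive definite. Let $\Pi$ be the orthogonal projector onto the null space of $V^T$. Then $G=U(U^TV)^{-1}U^T+\Pi$ is positive definite, and $Gx_k=z_k$ for all $k$.

Consider minimizing $\frac12x^TGx$ subject to $x\ge0$. By (4.2), $w_{k+1}-w_k$ solves (2.1) with $D=0$ and $\mu_k=\beta s_k^Tz_k/6$, where $\beta=6(325\vartheta-18)/2116\approx0.87$. No component is multiplied by less than $1/73$, so (2.2) accepts the full step for every $\gamma\ge0.99$. The iterates are strictly feasible and diverge to infinity.

## §5. Convergence for problems without solutions

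In this section $f$ is quadratic and $\delta>0$, but no solution is assumed to exist. Put $\langle p,q\rangle=p^TD^{-1}q$ and $|p|=\langle p,p\rangle^{1/2}$. Let $F^*$ be the point of least norm $|\cdot|$ in the polyhedron $\{F(w)\mid z,s\ge0\}$. Then

$$
\langle F^*,F(w)-F^*\rangle\ge0\qquad\text{whenever } z,s\ge0. \tag{5.1}
$$

If $F^*=0$, then (1.1) is feasible and, by weak duality, bounded below. It then has a solution by the Frank-Wolfe theorem [5]. The converse is clear. Limits of the following kind are known for the augmented Lagrangian method [2] and the alternating direction method [1].

**Theorem 2.** *Suppose that* (B1)–(B3) *hold with $\eta=0$ and $\delta>0$. For every interior point $w_0$ and every $\mu_0>0$, Algorithm SIP satisfies $\mu_k\to0$ and $F(w_k)\to F^*$. If* (1.1) *has no solution, then $(\bar x,\bar y,\bar z)=-D^{-1}F^*$ satisfies*

$$
G\bar x=0,\quad A\bar x=0,\quad B\bar x\ge0,\qquad A^T\bar y+B^T\bar z=0,\quad\bar z\ge0 .
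$$

*Moreover, in this case either $g_0^T\bar y+h_0^T\bar z<0$, so that the constraints are inconsistent, or $c^T\bar x<0$, so that $f$ decreases without bound along $\bar x$.*

*Proof.* Take $w'=0$. Then $\chi_k\le|F(0)|/\mu_k$. For any $K>0$, Lemma 4 and (3.9) give an $N$ such that

$$
H_k\le\max\{H_N,\ N,\ |F(0)|^2/(K\mu_k^2)\}\qquad(k\ge N).
$$

If $\mu_k$ had a positive limit, then $H_k$ would be bounded and $\alpha_k$ would be bounded away from zero, which is a contradiction. So $\mu_k\to0$, and hence $\sum\alpha_k=\infty$. Since $K$ is arbitrary, $\mu_k^2H_k\to0$. Lemma 2 then gives $\mu_kz_k^Ts_k\to0$.

Write $F_k=F(w_k)$, and choose $w^\circ$ with $z^\circ,s^\circ\ge0$ and $F(w^\circ)=F^*$. Apply (3.2) to $w_k$ and $w^\circ$, multiply by $\mu_k$, and use $\mu_kDv_k=R_k-F_k$. Together with (5.1), this gives, for every $t\in[0,1]$,

$$
|F_k-F^*|^2\le\langle R_k-tF^*,F_k-F^*\rangle+\mu_k\|v^\circ\|_D|F_k-F^*|+\mu_k\bigl(z_k^Ts_k+(z^\circ)^Ts^\circ\bigr).
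$$

Hence there are $\epsilon_k\to0$, independent of $t$, such that

$$
|F_k-F^*|\le|R_k-tF^*|+\epsilon_k. \tag{5.2}
$$

Since $\zeta_k=0$, (3.3) can be written as

$$
R_{k+1}=\lambda_k(1-\alpha_k)R_k+(1-\lambda_k)F_{k+1}.
$$

Define $t_0=0$ and $t_{k+1}=\lambda_k(1-\alpha_k)t_k+1-\lambda_k\in[0,1]$, and put $d_k=|R_k-t_kF^*|$. By (5.2),

$$
d_{k+1}\le\lambda_k(1-\alpha_k)d_k+(1-\lambda_k)(d_{k+1}+\epsilon_{k+1}).
$$

Because $(1-\lambda_k)/\lambda_k\le\alpha_k$, we get $d_{k+1}\le(1-\alpha_k)d_k+\alpha_k\epsilon_{k+1}$. Since $\sum\alpha_k=\infty$, it follows that $d_k\to0$. Thus $F_k\to F^*$ by (5.2).

Finally, (5.1) says that

$$
x^T(G\bar x+A^T\bar y+B^T\bar z)-y^TA\bar x-z^TB\bar x-s^T\bar z+c^T\bar x+g_0^T\bar y+h_0^T\bar z\le-|F^*|^2
$$

for all $x,y$ and all $z,s\ge0$. Hence $G\bar x+A^T\bar y+B^T\bar z=0$, $A\bar x=0$, $B\bar x\ge0$ and $\bar z\ge0$. Then $\bar x^TG\bar x=-\bar z^TB\bar x\le0$, so $G\bar x=0$. If there is no solution, then $F^*\ne0$, and $w=0$ gives $c^T\bar x+g_0^T\bar y+h_0^T\bar z<0$. □

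## §6. Global and almost quadratic convergence

Theorem 1 shows that the iterates stay in some wide neighborhood of the central path, although the algorithm does not enforce this. We use this fact to obtain fast convergence by changing only the parameters. The distinction between ordinary and fast iterations follows Wright [15]. Fast convergence on degenerate problems is known for other algorithms; see [15], Zhang and Tapia [20], and the local analysis of Yamashita and Yabe [18]. Here it is obtained from every interior point, with (2.2) as the only step size rule.

**Algorithm FSIP.** Put $\varepsilon_k=\|r_0(w_k)\|$ and $\Lambda_k=\log(1/\varepsilon_k)$. Let $n_k$ be the number of fast iterations before iteration $k$. Iteration $k$ is called *fast* if

$$
\varepsilon_k\le10^{-6}\,2^{-n_k},\qquad u_k\ge(\varepsilon_k/\Lambda_k)e,\qquad\|v_k\|_D\le\Lambda_k. \tag{6.1}
$$

A fast iteration computes $w_{k+1}$ from (2.1) and (2.2), with $\mu_k$ replaced by $\varepsilon_k^3\Lambda_k^5$ and $\gamma$ replaced by $1-\varepsilon_k\Lambda_k^5$. It then sets $\mu_{k+1}=\varepsilon_{k+1}$. Every other iteration is an iteration of Algorithm SIP.

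The number $10^{-6}$ serves only to ensure that $\varepsilon_k\Lambda_k^5<1$. Each iteration solves one linear system, and no step is rejected.

**Theorem 3.** *Suppose that* (B1)–(B3) *hold with $\eta=0$ and that some KKT point $w^*$ satisfies $z^*+s^*>0$. For every interior point $w_0$ and every $\mu_0>0$, the sequence generated by Algorithm FSIP converges to a strictly complementary KKT point, and*

$$
\lim_{k\to\infty}\frac{\varepsilon_{k+1}}{\varepsilon_k^2\log^5(1/\varepsilon_k)}=1. \tag{6.2}
$$

*Proof.* Suppose that only finitely many iterations are fast. Then the tail of the sequence is a run of Algorithm SIP. By Theorem 1, $\varepsilon_k\to0$, while $\varepsilon_k/\min_i(u_k)_i$ and $\|v_k\|_D$ stay bounded. So (6.1) holds for large $k$, a contradiction. Hence there are fast iterations with arbitrarily small $\varepsilon_k$.

Consider a fast iteration. We omit $k$, mark the next iterate by $+$, and put $t=\varepsilon\Lambda^5$. The estimates below hold uniformly over fast iterations as $\varepsilon\to0$.

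We have $\|v\|=O(\Lambda)$. This is clear if $\delta>0$. If $\delta=0$, it follows from the first block of $F(w)$, since $G$ is then nonsingular. Let $I=\{i\mid z_i^*>0\}$ and $J=\{i\mid s_i^*>0\}$. These sets partition the indices. By (3.2),

$$
z^Ts^*+s^Tz^*\le z^Ts+(v-v^*)^TF(w)=O(\varepsilon\Lambda).
$$

Thus $z_J$ and $s_I$ are $O(\varepsilon\Lambda)$. By (6.1), $1/z_I$ and $1/s_J$ are $O(\Lambda^2)$.

Hoffman's theorem [7] bounds the distance to the solution set of a consistent linear system of equations and inequalities by a constant times the violation. We apply it to

$$
F(\hat w)=0,\qquad \hat z,\hat s\ge0,\qquad\hat z_J=0,\qquad\hat s_I=0,
$$

and obtain a KKT point $\hat w$ satisfying this system with $\|w-\hat w\|=O(\varepsilon\Lambda)$.

Put $d=w+\Delta w-\hat w$, with blocks $d_v=(d_x,d_y,d_z)$ and $d_s$. Equation (2.1) becomes

$$
Md_v-Ed_s=-\mu D(v+\Delta v),\qquad sd_z+zd_s=\mu e+(z-\hat z)(s-\hat s)=O(\varepsilon^2\Lambda^2).
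$$

The first equation gives

$$
2d_z^Td_s\ge2\mu d_v^TD(v+\Delta v)\ge\mu\bigl(\|v+\Delta v\|_D^2-\|\hat v\|_D^2\bigr).
$$

Square the second equation, divide it by $u$, and sum the components. With the last inequality, this yields

$$
u^T\bigl((d_z/z)^2+(d_s/s)^2\bigr)+\mu\|v+\Delta v\|_D^2\le\mu\|\hat v\|_D^2+O(\varepsilon^3\Lambda^5).
$$

Since $\mu=\varepsilon^3\Lambda^5$ and $u\ge(\varepsilon/\Lambda)e$, we obtain

$$
\|v+\Delta v\|_D\le\Lambda+O(1),\qquad \|d_z/z\|+\|d_s/s\|=O(\varepsilon\Lambda^4)=o(t).
$$

For $i\in J$, it follows that

$$
\frac{\Delta z_i}{z_i}=-1+o(t),\qquad \frac{\Delta s_i}{s_i}=\frac{\hat s_i-s_i}{s_i}+o(t)=o(t). \tag{6.3}
$$

The same holds for $i\in I$ with $z$ and $s$ exchanged. Hence $\alpha=1-t+o(t)$ and $u_i^+=(1+o(1))tu_i$. Also,

$$
F(w^+)=(1-\alpha)F(w)-\alpha\mu D(v+\Delta v)=tF(w)+o(t\varepsilon).
$$

Therefore $\varepsilon^+=(1+o(1))t\varepsilon$ and $\Lambda^+=(2+o(1))\Lambda$. We also have

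$$
u_i^+\ge(1-o(1))\varepsilon^+/\Lambda,\qquad \|v^+\|_D\le\Lambda+O(1).
$$

So the next iterate satisfies (6.1) if $\varepsilon$ is small enough. All late iterations are therefore fast, and (6.2) follows.

It remains to show that $\{w_k\}$ converges. The components $z_J,s_I$ tend to zero. By (6.3) and $\sum\varepsilon_k\Lambda_k^5<\infty$, the components $z_I,s_J$ have positive limits. Since $F(w_k)\to0$, the images of $(x_k,y_k)$ under the map

$$
(x,y)\mapsto(Gx-A^Ty,\ Ax,\ Bx)
$$

converge. Let $(\bar x,\bar y)$ be in the kernel of this map, and put $\bar v=(\bar x,\bar y,0)$. Then $\bar x^TG\bar x=0$, so $G\bar x=A^T\bar y=0$. Hence $\bar v^TF(w)$ does not depend on $w$, and it vanishes at $w^*$. Now (2.1) gives $\bar v^TD(v_k+\Delta v_k)=0$, so

$$
\bar v^TDv_{k+1}=(1-\alpha_k)\bar v^TDv_k.
$$

Thus $\bar v^TDv_k\to0$. By (B2), $D$ is positive definite on the kernel, so these functionals and the map above together determine $(x,y)$. Hence $(x_k,y_k)$ converges. □

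## §7. Concluding remarks

For convex quadratic programs, we have shown that the shifted Newton direction and the fraction-to-the-boundary rule suffice for global convergence when the barrier parameter and the shifts are reduced in proportion to the step taken. For strictly convex quadratic programs one may take $\delta=0$. Theorems 1 and 3 are then statements about Algorithm IP of [16] itself, with arbitrary interior starting points and rank deficient constraints. Strict complementarity is used only in Theorem 3, and without it methods of this type cannot be expected to converge superlinearly [11].

The constant $C_*$ comes from a compactness argument. It does not depend on $n$, $m$ or the matrices of the problem, but we have no explicit bound for it and claim no polynomial complexity. The parameters of the fast iterations were chosen to keep the proof short and have not been tested numerically. Finally, the analysis needs linear constraints, a constant matrix $G$ and a common step size for all variables. It does not cover nonlinear constraints, updated quasi-Newton matrices, or the step size rules A and B of [16].

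## References

[1] G. Banjac, P. Goulart, B. Stellato and S. Boyd, Infeasibility detection in the alternating direction method of multipliers for convex optimization, *Journal of Optimization Theory and Applications*, **183** (2019), 490–519.

[2] A. Chiche and J.Ch. Gilbert, How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem, *Journal of Convex Analysis*, **23** (2016), 425–459.

[3] A.S. El-Bakry, R.A. Tapia, T. Tsuchiya and Y. Zhang, On the formulation and theory of the Newton interior-point method for nonlinear programming, *Journal of Optimization Theory and Applications*, **89** (1996), 507–541.

[4] A. Forsgren and P.E. Gill, Primal-dual interior methods for nonconvex nonlinear programming, *SIAM J. on Optimization*, **8** (1998), 1132–1152.

[5] M. Frank and P. Wolfe, An algorithm for quadratic programming, *Naval Research Logistics Quarterly*, **3** (1956), 95–110.

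[6] M.P. Friedlander and D. Orban, A primal-dual regularized interior-point method for convex quadratic programs, *Mathematical Programming Computation*, **4** (2012), 71–107.

[7] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, **49** (1952), 263–265.

[8] M. Kojima, N. Megiddo and S. Mizuno, Theoretical convergence of large-step primal-dual interior point algorithms for linear programming, *Mathematical Programming*, **59** (1993), 1–21.

[9] M. Kojima, N. Megiddo and S. Mizuno, A primal-dual infeasible-interior-point algorithm for linear programming, *Mathematical Programming*, **61** (1993), 263–280.

[10] I.J. Lustig, R.E. Marsten and D.F. Shanno, Computational experience with a primal-dual interior point method for linear programming, *Linear Algebra and its Applications*, **152** (1991), 191–222.

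[11] R.D.C. Monteiro and S.J. Wright, Local convergence of interior-point algorithms for degenerate monotone LCP, *Computational Optimization and Applications*, **3** (1994), 131–155.

[12] F. Permenter, Log-domain interior-point methods for convex quadratic programming, arXiv:2212.02294, 2022.

[13] S. Pougkakiotis and J. Gondzio, An interior point-proximal method of multipliers for convex quadratic programming, *Computational Optimization and Applications*, **78** (2021), 307–351.

[14] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[15] S.J. Wright, An infeasible-interior-point algorithm for linear complementarity problems, *Mathematical Programming*, **67** (1994), 29–51.

[16] H. Yabe and H. Yamashita, Local convergence properties of primal-dual interior point methods based on the shifted barrier KKT conditions for nonlinear optimization, *SUT Journal of Mathematics*, **39** (2003), 85–104.

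[17] H. Yamashita and H. Yabe, An interior point method with a primal-dual quadratic barrier penalty function for nonlinear optimization, *SIAM J. on Optimization*, **14** (2003), 479–499.

[18] H. Yamashita and H. Yabe, Quadratic convergence of a primal-dual interior point method for degenerate nonlinear optimization problems, *Computational Optimization and Applications*, **31** (2005), 123–143.

[19] Y. Zhang, On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem, *SIAM J. on Optimization*, **4** (1994), 208–227.

[20] Y. Zhang and R.A. Tapia, Superlinear and quadratic convergence of primal-dual interior-point methods for linear programming revisited, *Journal of Optimization Theory and Applications*, **73** (1992), 229–242.

[21] Y.-B. Zhao and D. Li, On a new homotopy continuation trajectory for nonlinear complementarity problems, *Mathematics of Operations Research*, **26** (2001), 119–146.
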